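# Optimal Pruning of ReLU Networks Is $n^{1-\varepsilon}$-Hard in Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, a two-layer ReLU network with weight decay can be trained on $n$ examples and pruned to at most $n$ neurons in polynomial time. We prove that the exponent in this guarantee cannot be improved. For every $\varepsilon>0$ and six-dimensional data, it is NP-hard to distinguish problems having an optimal network with $n^\varepsilon$ neurons from problems in which every optimal network has more than $n^{1-\varepsilon}$. This holds even if an optimal network is supplied and an inverse-polynomial error in the objective is allowed. The proof has two parts. We first establish a gap of $N^{1-\varepsilon}$ for the sparsest non-negative solution of a linear system of size $N$. We then realize such systems as optimal sets of ReLU networks on $O(N)$ points in $\mathbb R^6$.

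## 1 Introduction

Weight decay makes wide networks compressible: some global minimizer has no more neurons than there are training examples. The narrowest minimizer may be far smaller still. We ask how closely an efficient algorithm can approach it.

For data $Z\in\mathbb R^{n\times d}$ and targets $y\in\mathbb R^n$, the training objective at width $m$ is
$$
F(W_1,w_2)=\frac12\Big\|\sum_{k=1}^m (ZW_{1k})_+w_{2k}-y\Big\|^2+\frac\lambda2\big(\|W_1\|_F^2+\|w_2\|^2\big). \tag{1}
$$
Let $p^*$ be its minimum over all widths, and let $m^*$ be the least width attaining $p^*$. The convex reformulation of Pilanci and Ergen (2020) is exact precisely when $m\ge m^*$.

Mishkin and Pilanci (2023) show that the optimal set of this reformulation is a polytope. Their pruning algorithm moves to a vertex, called a *minimal* network, which has at most $n$ neurons. Training and pruning together take polynomial time when $Z$ has bounded rank (their Proposition 4.5). Their introduction describes minimal networks as having smallest width. The formal guarantee is minimality under inclusion, and the two notions agree under a condition called group dependence (their Proposition 3.8).

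Without that condition, pruning is only guaranteed to come within a factor $n$ of $m^*$. We show that no efficient method does substantially better. Our contributions are the following.

- For $d=6$, approximating $m^*$ within $n^{1-\varepsilon}$ is NP-hard (Theorem 4.4). Training at width $n^{1-\varepsilon}$ is hard even under the promise $m^*\le n^\varepsilon$, whereas training at width $n$ is tractable.
- Sparse linear systems can be realized as optimal sets in dimension six with linearly many examples (Theorem 4.3). In particular, one dataset can have minimal networks of widths $O(\log^2 n)$ and $\Omega(n)$.
- The sparsest non-negative solution of a $\{0,\pm1\}$ system of size $N$ is NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem 3.1). The proof does not use the PCP theorem.
- Computing $m^*$ exactly is NP-hard already for $d=2$ (Proposition 4.7).

Section 2 reviews dual certificates. Section 3 treats linear systems, and Section 4 transfers the result to networks. Proofs are in Appendices A and B.

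### 1.1 Related Work

**Optimal Sets:** Kim, Mishkin and Pilanci (2025) relate the connectivity of the optimal set to the least and greatest widths of minimal networks. They construct non-unique optima from the dual problem, as we do. In one dimension with a free affine term, Debarre et al. (2022) find a sparsest solution efficiently. We know of no earlier hardness of approximation for $m^*$.

**Hardness of Training:** The closest result is due to Froese and Hertrich (2023): deciding whether a given number of ReLUs can fit planar data is NP-hard. It concerns the exact width and has no regularizer. Lee (2026) proves hardness of minimizing neurons with two hidden layers. Wang and Pilanci (2023) show that approximating $p^*$ is hard when the dimension grows. In our instances the dimension is fixed and $p^*$ is known.

**Sparse Solutions:** Amaldi and Kann (1998) and Foster, Karloff and Thaler (2015) rule out factors $2^{\log^{1-\varepsilon}N}$ for sparse solutions of linear systems, under quasi-polynomial hardness assumptions. Our reduction combines the hierarchy of Sherali and Adams (1990) with the expanders of Guruswami, Umans and Vadhan (2009). Cheraghchi (2010) noted that these expanders can be made linear. Recovering a global assignment from short local lists is in the spirit of Barto and Kozik (2022). To our recollection, tables of polynomial evaluations also underlie a PCP-free polynomial hardness factor for the closest vector problem, announced by OpenAI in 2026. We have not checked that source and use none of its results.

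### 1.2 Notation

Unmarked norms are Euclidean, and $\|x\|_0$ counts non-zero entries. We write $\operatorname{poly}(N)$ for a quantity bounded by an absolute constant power of $N$.

A *standard system* is a pair $(A,b)$ in which $A$ has entries in $\{0,\pm1\}$ and no zero row, $b$ has entries in $\{0,1\}$, and
$$\mathcal P=\{x\ge0:Ax=b\}$$
is a non-empty subset of the unit cube. Its *size* $N$ is the number of columns plus the number of non-zero entries of $A$. We write $\Delta$ for the largest number of non-zero entries in a column.

## 2 Dual Certificates

We set $\lambda=1$ throughout. Describe neuron $k$ by the sign $\xi_k$ of $w_{2k}$ and the vector $u_k=|w_{2k}|W_{1k}$. The output is $f=\sum_k\xi_k(Zu_k)_+$. The penalty in (1) is at least $\sum_k\|u_k\|$, with equality after balancing the two layers. We therefore represent networks by the pairs $(\xi_k,u_k)$.

We identify networks that differ by permuting neurons or splitting a neuron along its ray. An optimal network is *minimal* if no optimal network uses a proper subset of its signed rays.

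For $r\in\mathbb R^n$, put $\eta(u)=r^\top(Zu)_+$. If $y=\hat y+r$, expanding the square gives
$$
\frac12\|f-y\|^2+\sum_k\|u_k\|
=\frac12\|r\|^2+r^\top\hat y+\frac12\|f-\hat y\|^2+\sum_k\big(\|u_k\|-\xi_k\eta(u_k)\big). \tag{2}
$$
Call $(\xi,u)$ *tight* if $\xi\eta(u)=\|u\|$. Identity (2) yields the usual optimality criterion.

**Lemma 2.1.** *Suppose $|\eta(u)|\le\|u\|$ for all $u$, and some network of tight neurons has output $\hat y$. Then for $y=\hat y+r$ we have $p^*=\frac12\|r\|^2+r^\top\hat y$. The optimal networks are exactly the networks of tight neurons with output $\hat y$.*

## 3 Sparse Non-Negative Solutions

We first prove the gap for polytopes given by explicit equations.

**Theorem 3.1.** *For every $\varepsilon>0$, a polynomial-time reduction maps each 3SAT formula to a standard system with $\Delta\le N^\varepsilon$, together with a vertex of $\mathcal P$, such that:*

1. *If the formula is satisfiable, some $x\in\mathcal P$ has $\|x\|_0\le N^\varepsilon$.*
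2. *Otherwise, every $x\ge0$ with $\|Ax-b\|_\infty\le N^{-3}$ has $\|x\|_0\ge N^{1-\varepsilon}$.*

The variables will be local distributions of hash values of a witness. A true witness makes each distribution a point mass. Conversely, distributions with small support can be decoded into a witness.

### 3.1 Hashing a Zero-Sum Problem

We start from the following problem. Given non-empty lists $\mathcal L_1,\dots,\mathcal L_\nu\subseteq\mathbb F_2^\nu$ of at most seven vectors each, decide whether $0\in\mathcal L_1+\dots+\mathcal L_\nu$.

To encode 3SAT, introduce a coordinate for each variable and each pair of clauses containing it. Each satisfying assignment of clause $j$ gives a vector in $\mathcal L_j$. This vector records the assigned values in the coordinates involving $j$ and is zero elsewhere. A choice of vectors sums to zero exactly when the assignments agree.

Fix a large integer $\ell$. By padding, assume that $\nu$ is a power of two and $\nu\ge10\ell$. Set
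$$
h=\nu^\ell,\qquad q=\nu^{\ell+5},\qquad K=h^\ell,\qquad Q=q^\ell,\qquad \alpha=\ell/\nu^4 .
$$
View $g\in\mathbb F_2^\nu$ as a polynomial of degree less than $\nu$ over $\mathbb F_q$. Choose an irreducible polynomial $E$ of degree $\nu$ over $\mathbb F_q$, which takes deterministic polynomial time (Shoup, 1990). For $t\in\mathbb F_q$, define
$$
H_t(g)=\big((g^{h^i}\bmod E)(t)\big)_{i=0}^{\ell-1}\in\mathbb F_q^\ell .
$$
Each $H_t$ is additive because $h$ is a power of two.

Guruswami, Umans and Vadhan (2009, Theorem 3.3) prove that every set $\mathcal S$ of at most $h^\ell$ polynomials of degree less than $\nu$ satisfies $\sum_t|H_t(\mathcal S)|\ge\big(q-(\nu-1)(h-1)\ell\big)|\mathcal S|$. Thus, for uniform $t$,
$$
\mathbb E_t|H_t(\mathcal S)|\ge(1-\alpha)|\mathcal S|\qquad\text{whenever }|\mathcal S|\le K. \tag{3}
$$

### 3.2 The Linear System

Take a complete binary tree with leaves $1,\dots,\nu$. Introduce a *query* $U_j\in\mathcal L_j$ for each leaf. Introduce also a query $X_{v,t}\in\mathbb F_q^\ell$ for each node $v$ and each $t\in\mathbb F_q$. The constraints are
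$$
X_{j,t}=H_t(U_j),\qquad X_{v,t}=X_{v',t}+X_{v'',t},\qquad X_{\mathrm{root},t}=0,
$$
where $v',v''$ are the children of $v$. An assignment to a set $S$ of queries is *valid* if it satisfies every constraint contained in $S$.

The system has a variable $x_{S,a}$ for each $|S|\le\ell$ and each valid assignment $a$ to $S$. For $|S|<\ell$, each such $a$, and each query $W\notin S$, impose
$$
\sum_{a'\text{ extending }a}x_{S\cup\{W\},a'}=x_{S,a}. \tag{4}
$$
Add variables $z_0,\dots,z_J$, where $J=\nu^{\ell^3}$, and the equations
$$
x_\emptyset+z_0=1,\qquad z_{i-1}=z_i\quad(1\le i\le J). \tag{5}
$$
This is a standard system. The point with all $z_i=1$ and all $x_{S,a}=0$ is a vertex of $\mathcal P$, since it is a vertex of the cube.

### 3.3 Small Supports Can Be Decoded

A *$(k,\delta)$-family* consists of non-negative measures $\mu_S$ on the valid assignments, for all $|S|\le k$, such that $\mu_\emptyset=1$ and
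$$\big\|\mu_T|_S-\mu_S\big\|_1\le\delta\qquad(S\subseteq T).$$
Here $\mu_T|_S$ denotes the marginal. A value $a$ of a query $W$ is *heavy* if $\mu_{\{W\}}(a)\ge\alpha/Q$.

**Lemma 3.2.** *If $0\notin\sum_j\mathcal L_j$, then in every $(5,\alpha)$-family some query has more than $K/4$ heavy values.*

Repeated conditioning amplifies this bound until it nearly matches the size of the system.

**Lemma 3.3.** *If $0\notin\sum_j\mathcal L_j$ and $\delta\le\alpha(\alpha/Q)^\ell$, then every $(\ell,\delta)$-family has at least $(K/4)^{\ell-4}$ non-zero entries.*

## 4 Realization by Neural Networks

We now assign one neuron to each variable and one example to each equation. The difficulty is that the certificate needs further examples, and these must not cut down the feasible set. We place the neurons on three small circular arcs, so that the further examples see either nothing or only the total amplitude near each arc.

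**Normal Form:** Let $\sigma_0=1$ and $\sigma_1=\sigma_2=-1$. A *typed system* has non-negative variables $a_{s,j}$ for certain types $s\in\{0,1,2\}$ and indices $j\in\{1,\dots,T\}$. Equation $i$ has the form
$$
\sum_{s\in S_i}\sigma_s\,a_{s,j(i,s)}=b_i',\qquad S_i\subseteq\{0,1,2\}, \tag{6}
$$
where $j(i,1)=j(i,2)$ whenever both types occur.

**Lemma 4.1.** *Every standard system can be converted in polynomial time to a typed system with $T=\Theta(N)$, $O(N)$ equations and integers $|b_i'|\le\operatorname{poly}(N)$, such that:*

1. *The original variables occur among the typed ones, and restriction is an affine bijection from the solution set onto $\mathcal P$. The extension of $x$ has $O((\Delta\|x\|_0+1)\log^2N)$ non-zero entries.*
2. *Each original equation is a signed sum of distinct typed equations.*
3. *For computable integers $\rho_i$ and $B$ of magnitude $\operatorname{poly}(N)$, summing the equations with multipliers $\rho_i$ gives $\sum_{s,j}a_{s,j}=B$.*

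**The Dataset:** Write a neuron as $u=(c,\tau v)$ with $c=(c_0,c_1,c_2)$ and $v\in\mathbb R^3$. Let $e_0,e_1,e_2$ be the standard basis for $c$. A small number $\tau$ and large integers $\Lambda,\Theta$ are fixed in Appendix B.2.

Define angles by $\tan(\theta_j/2)=j/(2T)$, and rational unit vectors
$$
p_{0,j}=(\cos\theta_j,\sin\theta_j,0),\qquad p_{1,j}=p_{2,j}=(\cos\theta_j,0,\sin\theta_j).
$$
Let $\mathcal V_s$ consist of $0$ and those $p_{s,j}$ for which $a_{s,j}$ is a variable. The intended neurons of sign $\xi$ form the union of rays
$$
\mathcal R_\xi=\{t(e_s,\tau p):t\ge0,\ \sigma_s=\xi,\ p\in\mathcal V_s\}.
$$
The polygon $\mathcal Q_s=\operatorname{conv}\{0,p_{s,1},\dots,p_{s,T}\}\subset\mathbb R^3$ is described by $O(T)$ inequalities $\omega\cdot v\le\beta$ with integer coefficients of magnitude $\operatorname{poly}(N)$. Let $\mathcal W_s$ be the set of these pairs $(\omega,\beta)$.

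We specify each row of $Z$ by its linear form in $u$. Put $G=16T^2$. There are three kinds of rows.

- *Base rows* are the ten forms $\pm c_0,\ \pm c_1,\ \pm c_2,\ \pm(c_1+c_2),\ \pm(c_1-c_2)$.
- *Equation rows*, one for each equation (6), are
$$
\phi_i(c,v)=G\,g_i\cdot v+\sum_{s\in S_i}\Big(1-\frac G{\cos\theta_{j(i,s)}}\Big)c_s-\Theta\sum_{s\notin S_i}c_s .
$$
Here $g_i=(1,\tan\theta_j,\tan\theta_{j'})$, where $j$ is the index of type 0 and $j'$ is the index of types 1 and 2. A missing index gives the entry $0$.
- *Wall rows*, one for each $s$ and $(\omega,\beta)\in\mathcal W_s$, are
$$
\chi_{s,\omega,\beta}(c,v)=\omega\cdot v-\beta c_s-\Theta\sum_{s'\ne s}c_{s'}.
$$

**The Certificate:** Let $\kappa=\sqrt{1+\tau^2}-1$ and $\eta=\eta_0+\kappa\gamma$, where
$$
\begin{aligned}
\eta_0(c)&=\tfrac9{10}\Big(|c_0|-\max\{|c_1|,|c_2|\}+\tfrac12\min\{|c_1|,|c_2|\}\Big)+\tfrac1{10}(c_0-c_1-c_2),\\
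\gamma(c,v)&=\sum_i\rho_i(\phi_i)_+-\Lambda\sum_s\sigma_s\sum_{(\omega,\beta)\in\mathcal W_s}(\chi_{s,\omega,\beta})_+ .
\end{aligned}
$$
Since $2\max\{|c_1|,|c_2|\}=|c_1+c_2|+|c_1-c_2|$, the function $\eta_0$ is a linear combination of ReLUs of the base rows. Hence $\eta(u)=r^\top(Zu)_+$ for an explicit $r$.

**Lemma 4.2.** *Every neuron $(\xi,u)$ with $u\in\mathcal R_\xi$ is tight. For each sign $\xi$ and each unit vector $u$,*
$$
1-\xi\eta(u)\ge\frac{\kappa}{32}\operatorname{dist}(u,\mathcal R_\xi)^2 .
$$

Together with Lemma 2.1, this determines the optimal set.

**Theorem 4.3.** *From a standard system one can compute in polynomial time $Z\in\mathbb Q^{n\times6}$, $y\in\mathbb Q^n$ and $p^*$, where $n=\Theta(N)$ and the entries of $Z,y$ have $O(\log N)$ bits, such that:*

1. *The optimal set is affinely isomorphic to $\mathcal P$, and minimal networks correspond to vertices.*
2. *The network corresponding to $x$ is computable in polynomial time. It has between $\|x\|_0$ and $O((\Delta\|x\|_0+1)\log^2N)$ neurons.*
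3. *If a network of width $m$ has $F\le p^*+\zeta$ with $\zeta\le1$, then some $x\ge0$ satisfies $\|x\|_0\le m$ and $\|Ax-b\|_\infty\le\operatorname{poly}(N)\sqrt\zeta$.*

**Hardness of Pruning:** Applying this to the systems of Section 3 gives our main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following is NP-hard for every $\varepsilon\in(0,1/2)$. Given $Z\in\mathbb Q^{n\times6}$ and $y\in\mathbb Q^n$ with $O(\log n)$-bit entries, the value $p^*$, and a minimal optimal network, distinguish between:*

- *YES: $m^*\le n^\varepsilon$.*
- *NO: every network of width at most $n^{1-\varepsilon}$ has $F>p^*+n^{-C}$.*

**Corollary 4.5.** *Let $d=6$ and $\varepsilon\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $m^*$ within a factor $n^{1-\varepsilon}$. Nor can one find a network of width at most $n^{1-\varepsilon}$ with $F\le p^*+n^{-C}$, even given an optimal network and the promise $m^*\le n^\varepsilon$.*

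The algorithm of Mishkin and Pilanci reaches width $n$, so the exponent is sharp in both statements.

**Widths of Minimal Networks:** The next consequence needs no complexity assumption. Without group dependence, pruning can stop almost as far from $m^*$ as the bound $n$ permits.

**Corollary 4.6.** *For infinitely many $n$, some dataset of $n$ points in $\mathbb R^6$ has one minimal network of width $O(\log^2n)$ and another of width $\Omega(n)$.*

**Exact Computation:** If no gap is required, two dimensions suffice.

**Proposition 4.7.** *Computing $m^*$ is NP-hard for $d=2$ and rational data encoded in binary.*

## 5 Conclusion

In fixed dimension, convex reformulations make the optimal value and an optimal network of width $n$ accessible. Unless $\mathrm P=\mathrm{NP}$, they cannot be extended to deliver width $n^{1-\varepsilon}$, even when width $n^\varepsilon$ suffices. Pruning to an arbitrary vertex therefore already has the best worst-case exponent.

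Our instances are highly structured, and we make no claim about random data. We also leave open the approximability of $m^*$ for $2\le d\le5$.

## A Sparse Solutions: Proofs

### A.1 Decoding

**Proof of Lemma 3.2.** We use two consequences of (3).

(a) If $g\ne0$, then $\Pr_t[H_t(g)=0]\le2\alpha$. This is (3) for $\mathcal S=\{0,g\}$.

(b) For any measure supported on at most $K$ vectors, there are decoders $D_t$ for which the event $D_t(H_t(g))\ne g$ has, on average over $t$, at most an $\alpha$ fraction of the total mass.

To prove (b), order the vectors $g_1,g_2,\dots$ by decreasing masses $w_1,w_2,\dots$, and append a final mass $0$. Decode each hash value to its first preimage. The mass decoded incorrectly is
$$
\sum_k(w_k-w_{k+1})\big(k-|H_t(\{g_1,\dots,g_k\})|\big).
$$
By (3), its mean is at most $\alpha\sum_k k(w_k-w_{k+1})=\alpha\sum_kw_k$.

Now suppose that every query has at most $K/4$ heavy values. For an event expressed through a set $S$ of queries, write $\mu[\cdot]$ for its mass under $\mu_S$. Computing this mass under $\mu_T$ with $T\supseteq S$ changes it by at most $\alpha$.

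Let $\mathcal L_v$ be the sumset of the lists below node $v$. For each $v$ we construct a function $Y_v$ of a single query, with values in $\mathcal L_v$, and bound its error
$$
e_v=\mathbb E_t\,\mu[H_t(Y_v)\ne X_{v,t}].
$$
At a leaf take $Y_j=U_j$, so that $e_j=0$.

Suppose both children of $v$ have error at most $e$. Put $Y=Y_{v'}+Y_{v''}\in\mathcal L_v$, a function of two queries. Consider these queries together with $X_{v',t},X_{v'',t},X_{v,t}$. Validity and additivity of $H_t$ give
$$
e':=\mathbb E_t\,\mu[H_t(Y)\ne X_{v,t}]\le2e+3\alpha .
$$

Let $\mathcal S$ be the set of $g\in\mathcal L_v$ such that $H_t(g)$ is a heavy value of $X_{v,t}$ for at least half of all $t$. Any $K$ elements of $\mathcal S$ would have average image size at most $K/4+K/2<(1-\alpha)K$. Hence $|\mathcal S|<K$ by (3).

The values of $X_{v,t}$ that are not heavy have total mass at most $\alpha$. Therefore
$$
\tfrac12\mu[Y\notin\mathcal S]\le\mathbb E_t\,\mu[H_t(Y)\text{ is not heavy for }X_{v,t}]\le e'+3\alpha .
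$$
Apply (b) to the distribution of $Y$ restricted to $\mathcal S$, whose mass is at most $1+\alpha\le2$. We obtain decoders with values in $\mathcal L_v$ such that
$$
\mathbb E_t\,\mu[D_t(H_t(Y))\ne Y]\le2e'+8\alpha .
$$

If $H_{t'}(D_t(X_{v,t}))\ne X_{v,t'}$, then at least one of the following holds:
$$
X_{v,t}\ne H_t(Y),\qquad D_t(H_t(Y))\ne Y,\qquad H_{t'}(Y)\ne X_{v,t'}.
$$
These events involve at most four queries in total. A union bound under their joint measure gives
$$
\mathbb E_{t,t'}\,\mu[H_{t'}(D_t(X_{v,t}))\ne X_{v,t'}]\le2e'+(2e'+8\alpha)+4\alpha\le8e+24\alpha .
$$
Fix a $t$ that does at least as well as the average, and set $Y_v=D_t(X_{v,t})$. Then $e_v\le8e+24\alpha$.

The tree has depth $\log_2\nu$, so $e_{\rm root}\le4\alpha\nu^3\le2/5$. On the other hand, $Y_{\rm root}$ is never zero, while $X_{{\rm root},t}$ always is. By (a),
$$e_{\rm root}\ge(1-2\alpha)(1-\alpha)-\alpha>2/5,$$
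a contradiction. ∎

### A.2 Amplification

**Proof of Lemma 3.3.** Let $a$ be a heavy value of $W$ in a $(k,\delta)$-family. Define
$$
\mu'_S(\cdot)=\frac{\mu_{S\cup\{W\}}(\,\cdot\ \text{ and }W=a)}{\mu_{\{W\}}(a)} .
$$
This is a $(k-1,\delta Q/\alpha)$-family.

Choose a query by Lemma 3.2, branch over its heavy values, and condition. We can do this $\ell-4$ times, because before each branching the level is at least five and the tolerance is at most $\alpha$. The resulting decision tree has at least $(K/4)^{\ell-4}$ leaves.

The assignment along each path has positive mass in the original family. Two paths disagree on the query at which they separate, so these entries are distinct. ∎

**Proof of Theorem 3.1.** There are $V\le3\nu q$ queries, each with at most $Q$ values. Thus there are at most $(VQ+1)^\ell$ variables $x_{S,a}$, and $\Delta\le V+\ell+1$. With absolute implied constants,
$$
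\nu^{\ell^3}\le N\le\nu^{\ell^3+O(\ell^2)},\qquad\Delta\le\nu^{O(\ell)}.
$$

If the formula is satisfiable, choose vectors summing to zero. Answer $U_j$ by the chosen vector and $X_{v,t}$ by the hash of the partial sum below $v$. The corresponding point masses, with $z=0$, solve (4) and (5). This solution has at most $(V+1)^\ell=\nu^{O(\ell^2)}$ non-zero entries.

Suppose instead that the formula is unsatisfiable. Consider a non-negative vector with all residuals at most $N^{-3}$ and fewer than $(K/4)^{\ell-4}$ non-zero entries. Since this number is at most $J$, some $z_i$ vanishes. Then (5) gives $x_\emptyset\ge1/2$.

Put $\mu_S(a)=x_{S,a}/x_\emptyset$. Summing the residuals of (4) along a chain of sets shows that this is an $(\ell,2N^{-2})$-family. For large $\ell$,
$$
2N^{-2}\le2\nu^{-2\ell^3}\le\alpha(\alpha/Q)^\ell ,
$$
because the right side is at least $\nu^{-\ell^3-O(\ell^2)}$. This contradicts Lemma 3.3.

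Every approximate solution therefore has at least $(K/4)^{\ell-4}\ge\nu^{\ell^3-O(\ell^2)}$ non-zero entries. Choosing the constant $\ell$ large in terms of $\varepsilon$ completes the proof. ∎

## B Realization: Proofs

### B.1 Normal Form

**Proof of Lemma 4.1.** A *gate* reads type-0 variables $a',a''$, takes a fresh index $j$, and imposes
$$
a'-a_{1,j}=0,\qquad a''-a_{2,j}=0,\qquad a_{0,j}-a_{1,j}-a_{2,j}=0.
$$
Its output is $a_{0,j}$. A unary gate omits $a''$ and $a_{2,j}$.

*First stage.* Give the original variables type 0. For each row of $A$, use one balanced tree of gates to sum the variables with coefficient $+1$, and another for those with coefficient $-1$. Each non-empty sum uses at least one gate. Let $a'$ be the output of the first tree and $j$ the last gate of the second. Impose $a'-a_{1,j}-a_{2,j}=b_i$, omitting absent terms.

This gives part 2. So far there are $N_1=\Theta(N)$ variables, each at most $N$ on $\mathcal P$. For a given $x$, at most $O(\Delta\|x\|_0\log N)$ of them are non-zero.

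*Second stage.* For each of these $N_1$ variables, list the type-0 variable that it is or that it copies. Append a new type-0 slack variable. Sum this list using $D=O(\log N)$ layers of gates, with every entry of a layer feeding exactly one gate in the next. This takes $O(N)$ gates. Require the final output to equal $N_1N$.

The slack is then determined by $x$ and is non-negative. Each non-zero list entry creates at most $2D$ non-zero variables. This gives part 1.

Finally, partition the variables into $2D+1$ groups. One group contains the first-stage variables and the slack. Each layer contributes two more: its outputs, and its variables of types 1 and 2. For each group, the statement that it sums to $N_1N$ is a signed sum of distinct equations. Adding these statements gives part 3, with $B=(2D+1)N_1N$ and $|\rho_i|\le2D+1$. ∎

### B.2 The Certificate

We first fix the constants. For $v\in\mathbb R^3$, let $\bar v$ be its projection onto $\mathcal Q_s$. Then $v-\bar v$ is a non-negative combination of at most three linearly independent normals $\omega$ active at $\bar v$. These normals are integer vectors of norm $\operatorname{poly}(N)$. By Cramer's rule, the coefficients are at most $\operatorname{poly}(N)\|v-\bar v\|$. Taking the inner product with $v-\bar v$ gives
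$$
\|v-\bar v\|\le\operatorname{poly}(N)\sum_{(\omega,\beta)\in\mathcal W_s}(\omega\cdot v-\beta)_+ .
$$
We can therefore choose the following integers in order, each at most $\operatorname{poly}(N)$.

1. $L_1=3G\sum_i|\rho_i|$. Since $\|g_i\|\le3$, this is a Lipschitz constant in $v$ for $\sum_i\rho_i(\phi_i)_+$, whatever the value of $\Theta$.
2. $\Lambda$ such that $\Lambda\sum_{\mathcal W_s}(\omega\cdot v-\beta)_+\ge(L_1+1)\|v-\bar v\|$ for all $s$ and $v$.
3. $L_2\ge\Lambda\sum_s\sum_{\mathcal W_s}\|\omega\|$.
4. $\Theta\ge\max\{3G,\ L_2\max\|\omega\|\}$.
5. $L_3\ge L_2$, a Lipschitz constant of $\gamma$ for the norm $\|c\|_1+\|v\|$.

Take $\tau=2k/(k^2-1)$ with $k=64L_3$. Then $\tau\le1/(16L_3)$, and $\kappa=2/(k^2-1)\le\tau^2/2$ is rational.

**Proof of Lemma 4.2.** We extend the bound in three steps.

*Step 1: $c=e_s$ and $v\in\mathcal Q_s$.* All wall forms are non-positive here, as are the forms $\phi_i$ with $s\notin S_i$. If equation $i$ contains $a_{s,j}$, then $(\phi_i)_+$ equals
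$$
\operatorname{cap}_j(v)=\Big(1-\frac{G(1-p_{s,j}\cdot v)}{\cos\theta_j}\Big)_+\le(2p_{s,j}\cdot v-1)_+ .
$$
Since $\|v\|\le1$, a positive cap implies $\|v-p_{s,j}\|<\sqrt{2/G}$. Distinct points $p_{s,j}$ are at distance at least $4/(5T)>2\sqrt{2/G}$. So at most one cap is positive. In particular,
$$
\operatorname{cap}_j(0)=0,\qquad\operatorname{cap}_j(p_{s,j'})=\mathbf 1[j=j']. \tag{7}
$$

By part 3 of Lemma 4.1, the multipliers of the equations containing $a_{s,j}$ sum to $\sigma_s$. Summing over the variables of type $s$,
$$
\sigma_s\gamma(e_s,v)=\sum_j\operatorname{cap}_j(v)\le\max_{p\in\mathcal V_s}\big(2p\cdot v-\|p\|^2\big)=\|v\|^2-\operatorname{dist}(v,\mathcal V_s)^2. \tag{8}
$$
We also have $\sigma_s\eta_0(e_s)=1$. Thus $\sigma_s\eta$ equals $1$ at $(e_s,0)$, and equals $1+\kappa$ at $(e_s,\tau p)$ for non-zero $p\in\mathcal V_s$. This proves tightness.

*Step 2: $c=e_s$ and arbitrary $v$.* Moving from $\bar v$ to $v$ changes the equation terms of $\sigma_s\gamma$ by at most $L_1\|v-\bar v\|$. The walls of type $s$ subtract at least $(L_1+1)\|v-\bar v\|$. By the choice of $\Theta$, the other walls add at most $L_2(\|v\|-L_2)_+$. Since $\|\bar v\|\le\min\{\|v\|,1\}$, inequality (8) gives
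$$
\sigma_s\gamma(e_s,v)\le\min\{\|v\|^2,1\}+L_2(\|v\|-L_2)_+-\operatorname{dist}(\bar v,\mathcal V_s)^2-\|v-\bar v\| .
$$

Let $\psi(t)=(\sqrt{1+\tau^2t^2}-1)/\kappa$, an increasing function of $t\ge0$. Concavity of the square root gives $\psi(t)\ge t^2$ on $[0,1]$. For $t\ge L_2$,
$$\psi'(t)\ge\psi'(L_2)\ge\frac{2L_2}{\sqrt{1+\tau^2L_2^2}}\ge L_2.$$
Hence $\psi(t)\ge\min\{t^2,1\}+L_2(t-L_2)_+$.

Put $\delta(v)=\operatorname{dist}(v,\mathcal V_s)$. At least one of $\operatorname{dist}(\bar v,\mathcal V_s)$ and $\|v-\bar v\|$ is at least $\delta(v)/2$. Therefore
$$
1+\kappa\sigma_s\gamma(e_s,v)\le\sqrt{1+\tau^2\|v\|^2}-\frac\kappa4\min\{\delta(v)^2,\delta(v)\}. \tag{9}
$$

*Step 3: an arbitrary unit vector $u=(c,\tau v)$.* The definition of $\eta_0$ gives
$$
\eta_0(c)\le|c_0|-\tfrac15(-c_0)_+-\tfrac14\max\{|c_1|,|c_2|\}.
$$
When $|c_1|\ge|c_2|$, it also gives
$$
-\eta_0(c)\le|c_1|-\tfrac15(-c_1)_+-\tfrac7{20}|c_2|-\tfrac45|c_0|,
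$$
and symmetrically when $|c_2|\ge|c_1|$. So for each $\xi$ there is a type $s$ with $\sigma_s=\xi$ and
$$
\xi\eta_0(c)\le|c_s|-e/8,\qquad\text{where }t=(c_s)_+,\quad e=\|c-te_s\|_1\le2 .
$$
Because $\kappa L_3\le1/16$,
$$
\xi\eta(u)\le|c_s|-e/16+\kappa\sigma_s\gamma(te_s,v). \tag{10}
$$

If $t=0$, then $e\ge|c_s|$ and $\kappa|\gamma(0,v)|\le\kappa L_3/\tau\le1/32$. Thus $\xi\eta(u)\le31/32$. This suffices, since $\operatorname{dist}(u,\mathcal R_\xi)\le1$.

If $t>0$, put $w=\tau t\,\delta(v/t)\le\tau\|v\|\le1$. Since $t,\tau\le1$, both $t\,\delta(v/t)^2$ and $t\,\delta(v/t)$ are at least $w^2$. Apply (9) at $v/t$ and multiply by $t$. By positive homogeneity, (10) becomes
$$
1-\xi\eta(u)\ge e/16+\kappa w^2/4 .
$$
The claim follows from $\operatorname{dist}(u,\mathcal R_\xi)^2\le e^2+w^2\le2e+w^2$. ∎

### B.3 Optimal Sets and Hardness

**Proof of Theorem 4.3.** Given $x\in\mathcal P$, extend it to a solution $a$ of the typed system. Use the neurons
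$$
\big(\sigma_s,\ a_{s,j}(e_s,\tau p_{s,j})\big)
\qquad\text{and}\qquad
\Big(\sigma_s,\ \big(B-\textstyle\sum_ja_{s,j}\big)(e_s,0)\Big).
$$
All amplitudes are non-negative by Lemma 4.1, and all these neurons are tight.

By (7), the output on equation row $i$ is $b_i'$. The output on every wall row is zero. On the base rows it depends only on the total amplitude of each type, which is $B$. The output is therefore an explicit integer vector $\hat y$ independent of $x$. Set $y=\hat y+r$. The bounds on $n$ and on the bit lengths follow from the construction.

By Lemmas 2.1 and 4.2, the optimal networks are exactly those supported on $\mathcal R_{\pm1}$ with output $\hat y$. For such a network, the equation rows force (6). The base rows $c_0,c_1,c_2$ force total amplitude $B$ for each type. So every optimal network has the form above.

The amplitudes range over a polytope defined by linear equations and non-negativity. Its points of minimal support are its vertices. Together with Lemma 4.1, this proves parts 1 and 2.

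For part 3, discard zero neurons and let $d_k=\operatorname{dist}(u_k,\mathcal R_{\xi_k})$. Identity (2) and Lemma 4.2 give
$$
\|f-\hat y\|\le\sqrt{2\zeta},\qquad\sum_k\frac{d_k^2}{\|u_k\|}\le\frac{32\zeta}\kappa .
$$
Also $\sum_k\|u_k\|\le p^*+1\le\operatorname{poly}(N)$. By Cauchy–Schwarz, $\sum_kd_k\le\operatorname{poly}(N)\sqrt\zeta$.

Move each $u_k$ to a nearest point of $\mathcal R_{\xi_k}$. Each output changes by at most $\operatorname{poly}(N)\sqrt\zeta$. The resulting amplitudes are non-negative, have at most $m$ non-zero entries, and satisfy each equation (6) within $\operatorname{poly}(N)\sqrt\zeta$. Restrict to the original variables and apply part 2 of Lemma 4.1. ∎

**Proof of Theorem 4.4.** Apply Theorem 3.1 with $\varepsilon/3$, padding the formula so that $N$ is large. Then apply Theorem 4.3. The supplied vertex gives a minimal optimal network.

If the formula is satisfiable, then $m^*=O(N^{2\varepsilon/3}\log^2N)\le n^\varepsilon$.

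Choose the absolute constant $C$ so that $\zeta=n^{-C}$ makes the residual in part 3 of Theorem 4.3 at most $N^{-3}$. If the formula is unsatisfiable, every network with $F\le p^*+n^{-C}$ then has width at least $N^{1-\varepsilon/3}>n^{1-\varepsilon}$. ∎

**Proof of Corollary 4.5.** For the first claim, use Theorem 4.4 with $\varepsilon/3$. For the second, run the supposed algorithm up to its time bound, and check the width and objective of its output. The check succeeds exactly on YES instances. ∎

**Proof of Corollary 4.6.** The system $x_0+x_1=1$, $x_{i-1}=x_i$ for $2\le i\le M$, has $\Delta=2$ and size $\Theta(M)$. Its two vertices have supports of sizes $1$ and $M$. Apply Theorem 4.3. ∎

**Proof of Proposition 4.7.** We use the familiar fact that reversing a neuron changes the network by a linear function; see, for example, Dereich and Kassing (2021).

Let $w_1,\dots,w_k$ be positive integers forming an instance of Partition, with sum $W$. Put $s_j=(4W)^j$ and $t_j=(s_j^2-1)/(2s_j)$. Let $\mathcal G$ consist of the $2k$ vectors $w_j(1,\pm t_j)$. They are pairwise non-parallel and have rational norms.

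Since $t_j>Wt_{j-1}$, a signed sum of $\mathcal G$ has second coordinate zero only if the two vectors for each $j$ receive the same sign. Hence some signed sum vanishes exactly when a partition exists.

Take as examples the cyclically oriented edge vectors of $\operatorname{conv}\{\pm g/\|g\|:g\in\mathcal G\}$, each with $r_i=1/2$. The total ascent of a linear function around this polygon is twice its maximum. Therefore $\eta(u)=\max_g|g\cdot u|/\|g\|$. The non-zero tight neurons are the positive neurons along the rays $\pm g$.

Add the perpendicular vectors $\pm g^\perp$ as examples with $r_i=0$. Let $\hat y$ list the values of $f_0(z)=\frac12\sum_g|g\cdot z|$, which is a network of tight neurons, and set $y=\hat y+r$. By Lemma 2.1, the optimal networks are the functions
$$
\sum_g a_g^+(g\cdot z)_++a_g^-(-g\cdot z)_+,\qquad a_g^\pm\ge0,
$$
that agree with $f_0$ on the examples.

Such a function and $f_0$ are both linear between consecutive rays $\pm g^\perp$, so they agree everywhere. This is equivalent to $a_g^++a_g^-=1$ for all $g$, together with $\sum_g(a_g^+-a_g^-)g=0$. Thus $m^*\ge2k$, with equality exactly when some signed sum of $\mathcal G$ vanishes. ∎
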